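# Stochastic replicator dynamics in general games: invariant measures, switching and time averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Engel and Piliouras proved that, in two-player zero-sum games, every invariant probability measure of the Foster–Young stochastic replicator dynamics is carried by the pure strategy profiles. We prove this for every finite game, with any number of players and any smooth nondegenerate noise, which may be state dependent and correlated across players. The total time spent at mixed strategies up to time $t$ is $O(\log t)$, and time averages never converge to a mixed strategy. Apart from finitely many noise strengths, almost every trajectory either converges to a pure profile or follows an explicit directed graph of edges forever. In the second case the logarithmic order is attained and the time averages diverge. This identifies all physical measures. The proof uses only one inequality for each edge of the strategy space, so it also covers nonlinear payoffs.

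## 1. Introduction

Mixed strategies are indispensable in game theory, since many games have no other equilibria. Whether adaptive agents sustain them under noisy payoffs is less clear. For replicator dynamics with multiplicative Brownian noise, Engel and Piliouras [7] gave a negative answer in two-player zero-sum games. Their main theorem says that every invariant probability measure is a convex combination of Dirac masses at the corners of the strategy space. It also describes which of these are attracting, in the sense of the sign of an averaged Lyapunov function, when the equilibrium is interior or the noise is small or large enough.

Their proof rests on the cross entropy to an equilibrium, and hence on the zero-sum identity. It does not bound the time spent near mixed strategies, and intermediate noise strengths are left open. Moreover, a list of invariant measures does not say which of them, if any, describes a typical trajectory. This leads to the following questions.

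*Is concentration on pure profiles a consequence of competition, or of the noise alone? How strong is it? Which measures are actually observed?*

**Our results.** We attach an invasion rate $\lambda(v,w)$ to each ordered pair of adjacent corners. Our one structural assumption is that $\lambda(v,w)+\lambda(w,v)<0$ on every edge, which holds automatically in every finite game. For $C^3$ coefficients and nondegenerate noise, Theorem 4.5 then gives the following in every dimension.

- All invariant probability measures are carried by the corners. The time spent at mixed strategies is $O(\log t)$, almost surely and with exponential moments.
- The empirical frequency of a strategy cannot converge to anything but $0$ or $1$.
- If no invasion rate vanishes, a trajectory either converges to a sink of the graph of positive invasion rates, or approaches the edges at a stretched exponential rate and follows the arrows of this graph forever.
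- In that setting the physical measures are exactly the Dirac masses at the sinks.

The strict inequality cannot be relaxed to a weak one (Section 5.3). Our regularity and ellipticity assumptions hold for the explicit model of [7], but they are stronger than those of its general model. Appendix C gives a qualitative strengthening of the zero-sum theorem under its original assumptions.

## 2. Related Work

**Stochastic replicator dynamics.** The model goes back to Foster and Young [8]. For independent payoff shocks, Mertikopoulos and Viossat [18] showed that strict equilibria of a noise-adjusted game are stochastically stable. These equilibria are our sinks, and the local argument in the last step of our proof is of the same kind as theirs. Hofbauer and Imhof [14] and Lehmann [17] gave transience criteria for single-population models. Bailey, Nagarajan and Piliouras [2] obtained concentration on pure profiles for stochastic multiplicative weights in zero-sum games. For stochastic regularized learning, which has a different drift, Cauvin, Legacci and Mertikopoulos [5] proved that in any game each player comes arbitrarily close to a pure strategy infinitely often.

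**Diffusions with invariant faces.** Invasion rates, and the transfer of estimates from the boundary to its neighbourhood, are basic tools of stochastic persistence [4]. Hening, Nguyen and Schreiber [12] classified three-species systems. Bakhtin, Raquépas and Young [3] classified hyperbolic systems in dimensions one and two, with a partial picture in higher dimension. They proved that time averages diverge near an attracting stochastic cycle, as they do for deterministic heteroclinic cycles [10]. On the square, the qualitative part of our dichotomy is contained in their work.

**Volume arguments.** Replicator dynamics in finite games preserve volume in logarithmic coordinates (see [13]), and volume expansion has been used to prove instability of learning algorithms [6]. With general noise there is no pointwise expansion. We prove an averaged substitute by induction over the faces. Two of the steps are classical in spirit: removing a compactly supported potential [19], and Khasminskii's moment argument [15].

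## 3. Stochastic replicator dynamics in finite games

### 3.1 Model

Players $p=1,\dots,N$ have disjoint finite strategy sets $I_p$ with union $I$. Let
$$\overline{\mathcal D}=\Big\{x\in[0,1]^I:\ \sum_{i\in I_p}x_i=1\text{ for all }p\Big\}.$$
Its relative interior is $\mathcal D$ and its dimension is $d=|I|-N\ge1$. We identify a corner $v$ with the set of the $N$ strategies it uses. Two corners are adjacent if they differ for exactly one player, and they then span an edge. The union of the closed edges is denoted by $\mathcal S$. Positive constants $c,C$ depend only on the model and may change from line to line.

We consider the Itô equation
$$dX_i=X_i\big(f_i(X)\,dt+R_i(X)\,dW\big),\qquad \sum_{i\in I_p}x_if_i(x)=0,\quad \sum_{i\in I_p}x_iR_i(x)=0, \tag{3.1}$$
where $W$ is a standard multidimensional Brownian motion and the $R_i$ are row vectors. The relative interior of every face is invariant. A finite game with multilinear payoffs $u_p$ corresponds to
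$$f_i(x)=u_p(i,x_{-p})-u_p(x),\qquad i\in I_p .$$
Except in Appendix C, we assume:

**(H1)** The functions $f_i,R_i$ are $C^3$ on $\overline{\mathcal D}$. Moreover, $\sum_i\xi_iR_i(x)\neq0$ for every $x\in\overline{\mathcal D}$ and every $\xi\in\mathbb R^I\setminus\{0\}$ with $\sum_{i\in I_p}\xi_i=0$ for all $p$.

We measure mixing by
$$m(x)=\sum_{i\in I}x_i(1-x_i),\qquad A_t=\int_0^tm(X_s)\,ds .$$
The function $m$ is comparable to the distance from the set of corners.

Write $\mu_t=t^{-1}\int_0^t\delta_{X_s}ds$ and $\bar X(t)=t^{-1}\int_0^tX_s\,ds$. We call a probability measure $\mu$ *physical* if $\mu_t\to\mu$ weakly with positive probability for some starting point in $\mathcal D$.

### 3.2 Invasion rates at the corners

Put $\lambda_i=f_i-\frac12|R_i|^2$, so that
$$d\log X_i=\lambda_i(X)\,dt+R_i(X)\,dW. \tag{3.2}$$
If $i\in v$, then $\lambda_i(v)=0$ and $R_i(v)=0$. If $w$ arises from $v$ by replacing $i$ with $k$, set $\lambda(v,w)=\lambda_k(v)$. We use two conditions.

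**(H2)** $\lambda(v,w)+\lambda(w,v)<0$ for all adjacent $v,w$.

**(H3)** $\lambda(v,w)\ne0$ for all adjacent $v,w$.

All three hypotheses pass to faces. Let $\Gamma$ be the directed graph on the corners with an arrow $v\to w$ whenever $\lambda(v,w)>0$. A *sink* is a corner with no outgoing arrow.

**Lemma 3.1.** *In a finite game, (H1) implies (H2). If $R$ is replaced by $\varepsilon R$, then (H3) holds for all but finitely many $\varepsilon>0$.*

*Proof.* We have
$$\lambda(v,w)=u_p(w)-u_p(v)-\tfrac12|R_k(v)|^2,$$
and $R_k(v)=R_k(v)-R_i(v)\ne0$ by (H1). The payoff differences cancel in $\lambda(v,w)+\lambda(w,v)$. Each rate is strictly decreasing in $\varepsilon$. ∎

**Example 3.2.** The explicit model of [7] has $R_i(x)=\sigma_ie_i-\sum_{j\in I_p}\sigma_jx_je_j$ for $i\in I_p$, with unit vectors $e_j$ and intensities $\sigma_j>0$. It satisfies (H1), because $\sum_i\xi_iR_i=\sum_i\xi_i\sigma_ie_i$. There is an arrow $v\to w$ exactly when the deviation from $i$ to $k$ gains more than $(\sigma_i^2+\sigma_k^2)/2$.

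## 4. Long-run behaviour of the SDE model

### 4.1 Logarithmic coordinates and basic estimates

The map $x\mapsto z=(\log x_i)_i$ identifies $\mathcal D$ with $\mathbb R^I/\operatorname{span}\{\mathbf 1_{I_p}\}\cong\mathbb R^d$. We write $Z$ for the process in these coordinates and $dz$ for Lebesgue measure. The semigroup is $P_t$, and $G=\int_0^\infty P_t\,dt$. By (H1), $Z$ is uniformly elliptic, and its coefficients are bounded together with three derivatives. The functions $\log x_i$ and $\log m$ are Lipschitz in $z$.

We use three standard facts.

**(F1)** $P_1$ has a positive continuous density $\mathsf p(z,y)\le Ce^{-c|z-y|^2}$; see [1, 9]. Since $\log m$ is Lipschitz, also
$$m(z)\,\mathsf p(z,y)\le Ce^{-c|z-y|^2}m(y). \tag{4.1}$$

**(F2)** Two solutions of an SDE with Lipschitz coefficients, driven by the same noise, satisfy $\mathbb E\sup_{t\le T}|X_t-X_t'|^2\le Ce^{CT}|X_0-X_0'|^2$.

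**(F3)** Consider a nondegenerate Brownian motion in $\mathbb R^n$, $n\ge2$, with constant drift. If the drift is nonzero, the probability of ever hitting a ball of radius $r\ge1$, centred at distance $D\ge4r$, is at most $Cr^nD^{-1/2}$. If the drift is zero and $n=2$, the probability of hitting a fixed ball before leaving a fixed half-plane tends to zero as the starting point tends to infinity.

For (F3), note that after hitting the ball the process spends mean time at least $c$ in the doubled ball. The Green function with drift is $O(|y|^{-(n-1)/2})$ at infinity, and the Green function of a half-plane tends to zero there.

**Gaps.** For a corner $v$ and $k\notin v$, define the *gap* $g^v_k=\log(x_i/x_k)$, where $i\in v$ belongs to the same player as $k$. The $d$ gaps of $v$ are linear coordinates on $\mathbb R^d$. We call $v$ *leading* at $x$ if all its gaps are nonnegative, and we set
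$$O_v=\{x\in\mathcal D:\ g_k^v(x)\ge-1\text{ for all }k\notin v\}.$$
On $O_v$ we have $x_i\ge c$ for $i\in v$, $x_k\asymp e^{-g_k^v}$ for $k\notin v$, and $|x-v|\le Cm(x)$. Thus, if $X$ stays in $O_v$ during $[s,t]$,
$$g_k^v(X_t)-g_k^v(X_s)=-\lambda_k(v)(t-s)-R_k(v)(W_t-W_s)+\mathcal E^{v,k}_t-\mathcal E^{v,k}_s. \tag{4.2}$$
Here $\mathcal E^{v,k}$ starts at zero and integrates, over the times spent in $O_v$, the differences between the true coefficients and their values at $v$. Its drift and diffusion coefficients are bounded by $Cm(X)$.

Order the coordinates as $x_{(1)}\ge x_{(2)}\ge\cdots$ and put
$$\gamma_j(x)=-\log x_{(N+j)},\qquad 1\le j\le d,$$
with $\gamma_2=\infty$ if $d=1$. On $O_v$, $\gamma_j$ differs by a bounded amount from the $j$-th smallest gap. In particular $m\asymp e^{-\gamma_1}$ and $\operatorname{dist}(\cdot,\mathcal S)\asymp e^{-\gamma_2}$.

**Stages.** Let $T_0=0$. If $T_n<\infty$, choose a leading corner $v_n$ at $X_{T_n}$ by a fixed rule. Let $T_{n+1}$ be the first later time at which a gap of $v_n$ equals $-1$. We call $[T_n,T_{n+1})$ a *stage* and put $\nu_t=\max\{n:T_n\le t\}$, which is finite by continuity. Finally, let $\tau_K=\inf\{t:A_t\ge K\}$.

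### 4.2 The generator and its adjoint

Let $D_j=\partial/\partial z_j$ and $a_{ij}=\frac12R_iR_j^\top$. The generator and its adjoint with respect to $dz$ are
$$\mathcal L=\sum_{i,j}a_{ij}D_iD_j+\sum_i\lambda_iD_i,\qquad 
\mathcal L^*g=\sum_{i,j}D_iD_j(a_{ij}g)-\sum_iD_i(\lambda_ig).$$
Write $\mathcal L^*=\hat{\mathcal L}+q$ with $q=\mathcal L^*1$. Then $\hat{\mathcal L}$ generates a diffusion with the same noise and with drift $\hat\lambda_i=-\lambda_i+2\sum_jD_ja_{ij}$. We denote its law by $\hat{\mathbb P}_x$, keep the notation $X,A,T_n,\tau_K$ under this law, and put $Q_t=\int_0^tq(X_s)ds$.

In the original coordinates,
$$D_j=x_j\Big(\partial_{x_j}-\sum_{i\in I_p}x_i\partial_{x_i}\Big),\qquad j\in I_p .$$
These vector fields are tangent to every face, and $D_j$ vanishes where $x_j\in\{0,1\}$. Hence the dual diffusion extends to $\overline{\mathcal D}$ as an SDE with Lipschitz coefficients. On each face, $\hat{\mathcal L}$ and $q$ restrict to the corresponding objects of the system on that face.

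The function $q$ is Lipschitz and vanishes at the corners, so $|q|\le\kappa m$ for some $\kappa$. Formula (4.2) holds under $\hat{\mathbb P}$ with the sign of $\lambda_k(v)$ reversed.

The fundamental solutions of adjoint parabolic operators are transposes of each other [9, Chapter 1]. By the Feynman–Kac formula, for bounded Lipschitz $V$ and measurable $g,\psi\ge0$,
$$\int g(z)\,\mathbb E_z\Big[e^{\int_0^tV(Z_s)ds}\psi(Z_t)\Big]dz=\int\psi(z)\,\hat{\mathbb E}_z\Big[e^{Q_t+\int_0^tV(Z_s)ds}g(Z_t)\Big]dz. \tag{4.3}$$

In general $q$ has no sign. The next three lemmas allow us to control $e^{Q_t}$ near the edges.

**Lemma 4.1.** *There is $\vartheta<1$ such that $\mathbb P_x(T_n<\infty,\ A_{T_n}\le K)\le e^K\vartheta^n$ for all $x\in\mathcal D$, $n$ and $K$. The same holds under $\hat{\mathbb P}_x$.*

*Proof.* Before a stage ends, there is a first time in it at which the smallest gap is zero. The coefficients are bounded, so there is a fixed $\varepsilon>0$ such that, with conditional probability at least $1/2$, no gap moves by more than $1/2$ during the next $\varepsilon$ units of time. On this event the stage continues and $A$ increases by at least $c\varepsilon$. Therefore $\mathbb E_x[e^{-A_{T_n}};T_n<\infty]\le\vartheta^n$ with $\vartheta=(1+e^{-c\varepsilon})/2$. ∎

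**Lemma 4.2.** *For every $K$ and every neighbourhood $U$ of $\mathcal S$,*
$$\hat{\mathbb P}_x(X_t\notin U\text{ for some finite }t\le\tau_K)\to0\quad\text{as }\operatorname{dist}(x,\mathcal S)\to0,\ x\in\mathcal D.$$

**Lemma 4.3.** *Under (H2) there are an open neighbourhood $U$ of $\mathcal S$ in $\overline{\mathcal D}$, a number $\delta_0>0$ and $\rho\in C^2(\mathcal D)$ such that $c\le\rho\le C$ and $\mathcal L^*\rho\le-\delta_0m\rho$ on $U\cap\mathcal D$.*

The last two lemmas are proved in Appendix A.

### 4.3 Locating invariant and physical measures

The central estimate carries the control from the edges to the whole strategy space.

**Proposition 4.4.** *Under (H1) and (H2) there is $\delta>0$ such that*
$$\sup_{x\in\overline{\mathcal D}}\hat{\mathbb E}_x\sup_{t\ge0}e^{Q_t+\delta A_t}<\infty. \tag{4.4}$$
*Moreover, for all measurable $\psi\ge0$,*
$$\int m\,G\psi\,dz\le C\int\psi\,dz. \tag{4.5}$$

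*Proof.* **1. Reduction.** Let $\phi(x)=\hat{\mathbb E}_x\int_0^\infty e^{Q_t}dA_t$. By (F2), $\phi$ is lower semicontinuous on $\overline{\mathcal D}$. Hence, by (4.3), estimate (4.5) is equivalent to boundedness of $\phi$.

If $\phi\le C_*$, the Markov property gives
$$\hat{\mathbb E}_x\int_0^\infty e^{Q_t}\frac{A_t^n}{n!}\,dA_t\le C_*^{n+1}.$$
So $\hat{\mathbb E}_x\int_0^\infty e^{Q_t+\delta A_t}dA_t$ is bounded for $\delta<1/C_*$. This implies (4.4), because
$$\sup_te^{Q_t+\delta A_t}\le1+(\kappa+\delta)\int_0^\infty e^{Q_t+\delta A_t}dA_t .$$

We now argue by induction on $d$. If $d=1$, Lemma 4.3 holds on all of $\mathcal D$, and Itô's formula for $\rho(X_t)e^{Q_t}$ shows that $\phi$ is bounded.

Let $d\ge2$. Choose $\delta\le\delta_0$ such that (4.4) holds on all proper faces; at the corners it is trivial. Put $M_t=e^{Q_t+\delta A_t}$. It remains to prove (4.5).

**2. Starting near a corner.** Until $X$ leaves $U$, the process $\rho(X_t)M_t$ is a positive local supermartingale under $\hat{\mathbb P}$. Also $M_t\le e^{(\kappa+\delta)K}$ for $t\le\tau_K$. We split according to whether $U$ is left and apply Lemma 4.2. This gives a constant $C_0\ge1$, *independent of $K$*, and for each $K$ an $\varepsilon>0$, such that
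$$\hat{\mathbb E}_x[M_{\tau_{K'}};\tau_{K'}<\infty]\le C_0\qquad\text{for }K'\le K,\ x\in\mathcal D,\ m(x)\le\varepsilon.$$

**3. Starting near the boundary.** Let $\zeta$ be the first time at which $m(X)\le\varepsilon$. Then $\zeta\wedge\tau_K\le K/\varepsilon$. By the strong Markov property,
$$\hat{\mathbb E}_x[M_{\tau_K};\tau_K<\infty]\le C_0\,\hat{\mathbb E}_x\sup_{t\le K/\varepsilon}M_t,\qquad x\in\mathcal D.$$
The right side is continuous on $\overline{\mathcal D}$ by (F2). On $\partial\mathcal D$ it is bounded, by induction, by a constant $C_1$ independent of $K$.

Fix $K$ with $2C_1e^{-\delta K}\le1/2$. There is then a compact set $\mathcal C\subset\mathcal D$ such that
$$\hat{\mathbb E}_x[e^{Q_{\tau_K}};\tau_K<\infty]\le\tfrac12,\qquad x\in\mathcal D\setminus\mathcal C .$$

**4. Killing on a compact set.** Let $\chi\ge0$ be smooth, compactly supported in $\mathbb R^d$, and equal to a large constant on the unit neighbourhood of $\mathcal C$. Put $\Xi_t=\int_0^t\chi(Z_s)ds$.

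We have $\tau_K\ge K/\max m$. The time needed to leave the unit neighbourhood is bounded below in probability, uniformly over starting points in $\mathcal C$. So if the constant is large enough,
$$\hat{\mathbb E}_x[e^{Q_{\tau_K}-\Xi_{\tau_K}};\tau_K<\infty]\le\tfrac12\qquad\text{for all }x\in\mathcal D.$$
Summing over the intervals $[\tau_{nK},\tau_{(n+1)K})$ gives $\hat{\mathbb E}_x\int_0^\infty e^{Q_t-\Xi_t}dA_t\le2Ke^{\kappa K}$. Define $G_\chi\psi(z)=\mathbb E_z\int_0^\infty e^{-\Xi_t}\psi(Z_t)dt$. By (4.3),
$$\int m\,G_\chi\psi\,dz\le C\int\psi\,dz. \tag{4.6}$$

**5. Removing the killing.** Let $h=G_\chi\chi=1-\mathbb E_ze^{-\Xi_\infty}$. By (4.6), $\int mh\,dz<\infty$.

On the other hand, $\int m\,dz=\infty$. Indeed, $m\ge c$ wherever one gap of a leading corner lies in $[0,1]$, and this set has infinite volume because $d\ge2$. So $h<1$ on a set of positive measure. Since $1-h\ge e^{-\max\chi}P_1(1-h)$, (F1) yields
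$$\theta:=\sup_{\operatorname{supp}\chi}h<1 .$$

Let $\int\psi\,dz=1$ and $\psi_1=P_1\psi$. By (F1), $\sup\psi_1+\int\psi_1dz\le C$. Define $h_0=G_\chi\psi_1$ and $h_{n+1}=G_\chi(\chi h_n)$. Then
$$h_n(z)=\mathbb E_z\int_0^\infty e^{-\Xi_t}\frac{\Xi_t^n}{n!}\psi_1(Z_t)\,dt,\qquad\text{so}\qquad G\psi_1=\sum_{n\ge0}h_n.$$
On the support of $\chi$, (4.1) and (4.6) give
$$h_0\le\sup\psi_1+P_1h_0\le C+C\int mh_0\,dz\le C.$$
By induction, $h_{n+1}\le C\theta^nh$ everywhere. Hence $\int m\,G\psi_1\,dz\le C$.

Finally, $G\psi=\int_0^1P_t\psi\,dt+G\psi_1$. The integral of the first term against $m$ is bounded by (4.3), since $q$ is bounded. This proves (4.5). ∎

To describe trajectories, we say that $X$ *rests* at $v$ at a large time $t$ if $v$ is leading and $\gamma_1(X_t)\ge\log^3t$. The *itinerary* lists the corners at which $X$ successively rests, with consecutive repetitions deleted.

**Theorem 4.5 (General games with noise).** *Consider (3.1) under (H1) and (H2). In particular, this covers every finite game with noise satisfying (H1).*

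*(a) There are $\delta,C>0$ such that*
$$\mathbb E_x\,e^{\delta A_t}\le C(1+t)^d\qquad\text{for all }x\in\overline{\mathcal D},\ t\ge0.$$
*Almost surely $A_t=O(\log t)$. Every invariant probability measure is a convex combination of Dirac masses at corners.*

*(b) Almost surely, no coordinate $\bar X_i(t)$ converges to a limit in $(0,1)$. Every physical measure is the Dirac mass at a corner.*

*Assume in addition (H3), and let $X_0=x\in\mathcal D$.*

*(c) There are constants $c,C,\beta>0$ such that, almost surely, exactly one of the following holds.*

- *(i) $X_t$ converges exponentially fast to a sink of $\Gamma$.*
- *(ii) For all large $t$,*
$$c\log t\le A_t\le C\log t,\qquad\operatorname{dist}(X_t,\mathcal S)\le\exp(-t^\beta).$$
*The itinerary is infinite and is eventually a directed walk in $\Gamma$. The limit set of $X$ is the union of the edges of a strongly connected subgraph of $\Gamma$. The time average $\bar X(t)$ does not converge.*

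*(d) Every sink is the limit of $X$ with positive probability, and the physical measures are exactly the Dirac masses at sinks. If $\Gamma$ has no directed cycle, then (i) holds almost surely. If $\Gamma$ has no sink, then (ii) holds almost surely.*

*Proof.* By restricting to a face, we may assume $x\in\mathcal D$ throughout.

**1. Part (a).** Apply (4.3) with $V=\delta m$, $g=1$ and $\psi=\mathbf 1_B$. By (4.4),
$$\int\mathbb E_y[e^{\delta A_t};Z_t\in B]\,dy\le C|B|.$$
Since $\mathsf p$ is bounded, $\mathbb E_z[e^{\delta A_{t+1}};Z_{t+1}\in B]\le C|B|$ for every $z$.

Let $B$ be the ball around $z$ of radius $C'(1+t)$. The coefficients of $Z$ are bounded, so for large $C'$,
$$\mathbb P_z(Z_{t+1}\notin B)\le Ce^{-\delta(1+t)\max m}.$$
This proves the moment bound. Markov's inequality and Borel–Cantelli along $t=2^n$ give $A_t\le C\log t$ eventually.

If $\mu$ is invariant, Jensen's inequality gives $t\int m\,d\mu=\mathbb E_\mu A_t=O(\log t)$. Thus $\int m\,d\mu=0$, and $\mu$ is carried by the corners.

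**2. Part (b).** By Lemma 4.1 and Borel–Cantelli, almost surely
$$A_{T_n}\ge cn\quad\text{for all large }n\text{ with }T_n<\infty. \tag{4.7}$$
So $\nu_t\le C\log t$ eventually. For a small fixed $\varepsilon>0$, infinitely many of the intervals $((1+\varepsilon)^j,(1+\varepsilon)^{j+1}]$ therefore lie within a single stage.

On such an interval, with stage corner $v$, we have $\int|X_s-v|\,ds\le CA_{(1+\varepsilon)^{j+1}}=O(j)$. The average of $X_i$ over the interval is thus within $o(1)$ of $\{0,1\}$. If $\bar X_i(t)$ converges, these averages have the same limit, which must be $0$ or $1$. Finally, a measure whose mean is a corner is the Dirac mass at that corner.

**3. A good event.** From now on assume (H3). For $T\ge2$ there are events $\mathcal G_T$, with $\sup_x\mathbb P_x(\mathcal G_T^c)=O(T^{-n})$ for every $n$, on which the following hold for all $0\le s\le t\le T$.

- **(G1)** $\nu_T\le C\log^2T$, and $|\mathcal E^{v,k}_t|\le C\log^2T$ for all $v,k$.
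- **(G2)** $|\log X_i(t)-\log X_i(s)|\le C(t-s)+C\log^2T$ for all $i$.
- **(G3)** If $X$ stays in $O_v$ during $[s,t]$, then for all $k\notin v$,
$$-\operatorname{sgn}\lambda_k(v)\,\big(g_k^v(X_t)-g_k^v(X_s)\big)\ge c(t-s)-C\log^2T.$$
- **(G4)** For every $r\ge0$, the set $\{t\le T:\gamma_1(X_t)\le r\}$ has measure at most $C(r+\log^2T)\log^2T$.

Indeed, (a) gives $A_T\le\log^2T$ with the required probability, and Lemma 4.1 then bounds $\nu_T$. A continuous local martingale $Y$ starting at zero satisfies
$$\mathbb P\Big(\sup_t\big(aY_t-\tfrac{a^2}2\langle Y\rangle_t\big)\ge r\Big)\le e^{-r}. \tag{4.8}$$
This gives the bound on $\mathcal E^{v,k}$.

If $Y$ has a bounded diffusion coefficient, apply (4.8) from each integer time with small $|a|$. For any fixed $\varepsilon>0$ this gives $|Y_t-Y_s|\le\varepsilon(t-s)+C_\varepsilon\log^2T$ for all $s\le t\le T$, with the required probability. Now (G2) follows from (3.2), and (G3) from (4.2) and (H3).

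By (G3), the times in one stage at which a given gap lies in $[-1,r+C]$ form a set of diameter at most $C(r+\log^2T)$. Summing over gaps and stages gives (G4).

By Borel–Cantelli along powers of two, (G1)–(G4) hold almost surely for all large $T$, with adjusted constants. In Appendix B we deduce from these events and (4.5) that, for some $\beta>0$,
$$\gamma_2(X_t)\ge t^\beta\quad\text{for all large }t,\text{ almost surely.} \tag{4.9}$$
After decreasing $\beta$, this gives the distance bound in (ii).

**4. Part (c).** We distinguish two cases.

**4.1.** Suppose that some stage is infinite, with corner $v$. All gaps of $v$ then stay above $-1$, so (G3) forces $\lambda_k(v)<0$ for all $k\notin v$. By (G3) again, all gaps grow at least linearly. This is alternative (i).

**4.2.** Suppose that all stages are finite. Then $X$ does not converge to a corner, since otherwise some stage would be infinite.

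*Mixing time.* For large $n$, the gap that ends stage $n$ starts in $[0,CT_n]$ by (G2). So (G3) gives
$$c(T_{n+1}-T_n)\le CT_n+C\log^2T_{n+1},$$
and hence $T_{n+1}\le CT_n$. Thus $\nu_t\ge c\log t$ eventually, and (4.7) gives $A_t\ge c\log t$.

*Time averages.* If $\bar X(t)$ converged, then (b) would give $\mu_t\to\delta_v$ for a corner $v$. By (3.2), $t^{-1}\log X_k(t)\to\lambda_k(v)$. This limit is nonpositive, hence negative for $k\notin v$ by (H3). So $X_t\to v$, a contradiction.

*Itinerary.* By (G4), a late component $(t^-,t^+)$ of $\{t:\gamma_1(X_t)<\log^3t\}$ has length $O(\log^5t^-)$. By (4.9), the set of the $N+1$ largest coordinates is constant on this component, and all other coordinates are $o(1)$. These $N+1$ coordinates span an edge $e$. Let $v$ be the endpoint at which $X$ rests at time $t^-$, and let $w$ be the other endpoint. Put $r=\frac12\log^3t^-$.

If $\gamma_1>r$ throughout the component, then $X$ stays within $o(1)$ of $v$.

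Otherwise, consider the first time at which $\gamma_1=r$. Up to then $X$ stays in $O_v$, and the gap along $e$ falls by $r-O(1)$. So $\lambda(v,w)>0$ by (G3). After the last time at which $\gamma_1=r$, the process stays near one endpoint, whose gap along $e$ rises by at least $r-O(1)$. By (G3), that endpoint has a negative invasion rate along $e$, so it is $w$. Thus $X$ traverses $e$ in the direction of an arrow.

There are infinitely many traversals, since $X$ does not converge to a corner. They eventually form a directed walk. The arrows used infinitely often form a strongly connected subgraph, and the union of its edges is the limit set. This is alternative (ii).

**5. Part (d).** Let $v$ be a sink. Choose $r$ such that every gap of $v$ has drift at least $c$ whenever all its gaps are at least $r$. By (4.8), if all gaps start high enough, then with probability at least $1/2$ none of them ever falls to $r$. In that case they all tend to infinity. By (F1), such starting points are reached with positive probability. The remaining statements follow from (c). ∎

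**Remark 4.6.**

(i) In a finite game, $\Gamma$ is a subgraph of the strict better-reply graph and equals it for small noise. A game without pure Nash equilibria therefore has no physical measure at small noise. In a potential game, $X$ converges to a corner almost surely whenever (H1) and (H3) hold.

(ii) Parts (c) and (d) cover the intermediate noise strengths left open in [7], apart from finitely many values. They concern actual limits, whereas "attracting" in [7] is a sign condition on a Lyapunov function.

(iii) When $\Gamma$ has several cycles, or both cycles and sinks, the theorem does not decide which strongly connected subgraphs occur with positive probability.

## 5. Examples revisited

### 5.1 Matching Pennies and its variants

We use the noise of Example 3.2 with all intensities equal to $\sigma$. An arrow is then a deviation that gains more than $\sigma^2$.

In Matching Pennies with payoffs $\pm1$, the graph $\Gamma$ is a four-cycle for $\sigma^2<2$, so $\mu_t$ diverges almost surely. The description in [7] of a physical measure charging all four corners therefore cannot hold for pathwise time averages. On the square this also follows from [3, Theorem 2.6 and Proposition 2.8].

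The $3\times2$ game of [7] adds the row $(-2,-2)$. Theorem 4.5 gives three regimes.

- For $\sigma^2<2$ with $\sigma^2\neq1$, the limit set is almost surely the Matching Pennies cycle.
- For $2<\sigma^2<3$, the process converges to one of the four corners of that cycle.
- For $\sigma^2>3$, the process converges, and each of the six corners has positive probability.

### 5.2 A game with three players

Suppose player 1 wants to match player 2, player 2 wants to match player 3, and player 3 wants to differ from player 1. The better-reply graph consists of a six-cycle and two sources. For all sufficiently small noise satisfying (H1), however correlated, the limit set is almost surely this hexagon. Moreover $A_t\asymp\log t$, and the time averages diverge.

### 5.3 The inequality in (H2) must be strict

On the square, let $z_1,z_2$ be the two log-odds and put $\theta_j=\tanh(z_j/2)$, which is affine in $x$. The generator
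$$\mathcal L=\partial_1^2+\partial_2^2-\theta_1\theta_2\,\partial_1\partial_2-4\theta_1(1-\theta_2^2)\,\partial_1-4\theta_2(1-\theta_1^2)\,\partial_2$$
defines a system (3.1) that satisfies (H1) and has $\lambda(v,w)=0$ on every edge.

Put $l_j=2\log(2\cosh(z_j/2))$ and $V=l_1l_2+(z_1^2+z_2^2)/8$. Dropping two nonpositive terms, we find
$$\mathcal LV\le\tfrac12-\theta_1^2\theta_2^2+(1-\theta_1^2)\big(\tfrac12l_2-z_2\theta_2\big)+(1-\theta_2^2)\big(\tfrac12l_1-z_1\theta_1\big).$$
The function $\frac12l_j-z_j\theta_j$ is bounded above and tends to $-\infty$ as $|z_j|\to\infty$. Hence $\limsup_{|z|\to\infty}\mathcal LV\le-\frac12$. By the Lyapunov criterion for positive recurrence [16], there is an invariant probability measure in the interior.

## 6. Conclusion

Under smooth nondegenerate noise, concentration on pure profiles does not depend on the zero-sum structure. It follows from an inequality between the two invasion rates on each edge, which the Itô correction supplies in every finite game. Mixtures of several corners are invariant, but they are never limits of time averages. Two questions remain open: which strongly connected subgraphs of $\Gamma$ are selected, and how far (H1) can be weakened outside zero-sum games.

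## Appendix A. Proofs for the dual process near the edges (Section 4.2)

### A.1 Proof of Lemma 4.2

We may assume $d\ge2$. Consider first only the initial stage, with corner $v$. There is $r=r(U)$ such that leaving $U$ during this stage forces some pair of gaps to enter $[-1,r]^2$ while staying in $[-1,\infty)^2$. As $x\to\mathcal S$, the starting point of every pair tends to infinity.

By Doob's inequality, $\hat{\mathbb E}_x\sup_{t\le\tau_K}|\mathcal E_t^{v,k}|^2\le C(K+K^2)$. So, outside an event of arbitrarily small probability, all errors in (4.2) are bounded up to time $\tau_K$ by a constant $b$ independent of $x$.

Leaving $U$ then requires a nondegenerate planar Brownian motion with constant drift to enter $[-1-b,r+b]^2$ before leaving $[-1-b,\infty)^2$. By (F3), this probability tends to zero. This proves the claim for one stage.

The claim for the first $n$ stages follows by induction. Choose a neighbourhood $U'\subset U$ of $\mathcal S$ from which the failure probability over $n-1$ stages is small. Then apply the one-stage claim to $U'$ and the strong Markov property at $T_1$.

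Finally, by Lemma 4.1, the probability of completing $n$ stages by time $\tau_K$ is at most $e^K\vartheta^n$. ∎

### A.2 Proof of Lemma 4.3

**1. One edge.** Let $e$ join $v$ and $w$, where $w$ replaces $i$ with $k$. Use the coordinate $z=z_e=\log(x_k/x_i)$. On $e$,
$$\mathcal L^*g=(\alpha g)''-(bg)',\qquad \alpha=\tfrac12|R_k-R_i|^2\ge c,\quad b=\lambda_k-\lambda_i.$$
As $z\to\pm\infty$, the coefficients converge exponentially and their first two derivatives tend to zero. The limits of $b$ are $b_-=\lambda(v,w)$ and $b_+=-\lambda(w,v)$. By (H2), $b_-<b_+$. Exchanging $v$ and $w$ if necessary, we may assume $b_+>0$.

For $\theta\in\mathbb R$ define
$$J(z)=b_-+\frac{b_+-b_-}{1+e^{(\theta-z)/2}},\qquad B(z)=\int_0^z\frac b\alpha,\qquad\rho_e(z)=\frac{e^{B(z)}}{\alpha(z)}\int_z^\infty e^{-B}J .$$
Then $(\alpha\rho_e)'=b\rho_e-J$, and therefore
$$\mathcal L^*\rho_e=-J'\le-ce^{-|z|/2}\quad\text{on }e. \tag{A.1}$$
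L'Hôpital's rule gives $\rho_e(+\infty)=1$. We choose $\theta$ so that $\rho_e>0$ and $\rho_e(-\infty)=1$.

- If $b_->0$, any $\theta$ works, again by l'Hôpital's rule.
- If $b_-=0$, then $J>0$ and $B(-\infty)$ is finite. The integral $\int_{\mathbb R}e^{-B}J$ is continuous in $\theta$ with range $(0,\infty)$. Choose it equal to $\alpha(-\infty)e^{-B(-\infty)}$.
- If $b_-<0$, then $e^{-B}$ is integrable, and we can choose $\theta$ with $\int_{\mathbb R}e^{-B}J=0$. Since $J$ changes sign once, from negative to positive, $\rho_e>0$. L'Hôpital's rule gives the limit.

The differential equation now shows that $\rho_e'$ and $\rho_e''$ tend to zero at both ends.

**2. Gluing.** Put
$$\chi_e(x)=(x_i+x_k)\prod_{j\in v\cap w}x_j,\qquad\rho=1+\sum_e\chi_e\cdot\big(\rho_e(z_e)-1\big).$$
The function $\chi_e$ equals $1$ on $e$ and vanishes at all other corners. Its first and second $D$-derivatives are bounded by $C\chi_e$.

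Let $x$ approach a relative interior point $x_*$ of $e$. For $e'\ne e$, either $\chi_{e'}(x_*)=0$ or $|z_{e'}|\to\infty$. In both cases the term of $e'$ tends to zero together with its first two $D$-derivatives. Since $\mathcal L^*$ restricts to $e$, we obtain $\rho\to\rho_e(x_*)>0$ and $\mathcal L^*\rho\to\mathcal L^*\rho_e(x_*)<0$.

Now let $x$ approach a corner $v$. Then $\rho\to1$. Edges not containing $v$ contribute $O(m)$ to $\mathcal L^*\rho$, and so does $\mathcal L^*1=q$.

For an edge $e$ containing $v$, the function $\chi_e-1$ and its $D$-derivatives are $O(m)$. The coefficients at $x$ differ by $O(m)$ from those at the point of $e$ with the same $z_e$. So (A.1) gives
$$\mathcal L^*\rho\le-c\sum_{e\ni v}e^{-|z_e|/2}+Cm\le-c\sqrt m+Cm,$$
which is at most $-m$ near $v$. Compactness of $\mathcal S$ completes the proof. ∎

## Appendix B. Convergence to the edges

Assume (H1)–(H3) and $d\ge2$. We show that for each $j=d,\dots,2$ there is $\beta_j\in(0,1)$ with
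$$\sup_{x\in\mathcal D}\mathbb P_x\big(\gamma_j(X_t)\le T^{\beta_j}\text{ for some }t\in[T,2T]\big)\le CT^{-\beta_j}. \tag{B.1}$$
The case $j=2$ and Borel–Cantelli along powers of two give (4.9) for any $\beta<\beta_2$. Throughout, $T$ is large.

### B.1 The case $j=d$

Put $\beta_d=1/(8(d+1))$. The set $\{\gamma_d\le T^{\beta_d}\}$ lies in a ball $B$ around the origin of radius $r=CT^{\beta_d}$.

Let $\zeta$ be the first time at which $\gamma_1\ge\sqrt T$. On $\mathcal G_{2T}$ we have $\zeta<T$ by (G4). Let $v$ be the leading corner at time $\zeta$, and let $\zeta'$ be the first later time at which one of its gaps vanishes.

Let $Y$ start from $Z_\zeta$ at time $\zeta$ and follow (4.2) without the error terms. Given the past at $\zeta$, it is a Brownian motion with nonzero drift. Its starting point is at distance at least $c\sqrt T$ from $\{\min_kg_k^v=0\}$, a set that contains the origin. On $\mathcal G_{2T}$ we have $|Z-Y|\le C\log^2T$ during $[\zeta,\zeta'\wedge2T]$.

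By (F3), the probability that $\mathcal G_{2T}$ holds and $Z$ visits $2B$ during this interval is at most $Cr^dT^{-1/4}$. By (G2), this also accounts for visits to $B$ during $[\zeta',\zeta'+1]\cap[0,2T]$.

It remains to bound visits after $\zeta'+1$. Let $\Omega'$ be the event that $\zeta'\le2T$ and $|Z_{\zeta'}-Y_{\zeta'}|\le C\log^2T$. It is determined at time $\zeta'$. By (F3), every unit lattice cube $\square$ satisfies
$$\mathbb P_x(\Omega',\ Z_{\zeta'}\in\square)\le C(\log T)^{2d}\,T^{-1/4}.$$
At $z=Z_{\zeta'}$ we have $m(z)\ge c$. Since $G\mathbf 1_{2B}\ge c$ on $B$, (4.1) bounds the probability of visiting $B$ after time $1$, starting from $z$, by
$$C\,P_1G\mathbf 1_{2B}(z)\le C\int e^{-c|z-y|^2}m(y)\,G\mathbf 1_{2B}(y)\,dy .$$
The suprema of the right side over the lattice cubes sum to at most $C\int m\,G\mathbf 1_{2B}\,dy$. By (4.5), this is at most $Cr^d$.

The total probability is therefore at most $C(\log T)^{2d}r^dT^{-1/4}+\mathbb P_x(\mathcal G_{2T}^c)$, which is $O(T^{-\beta_d})$.

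### B.2 From $j+1$ to $j$

Let $2\le j<d$ and $\ell=(T/2)^{\beta_{j+1}/2}$. Outside an event of probability $O(T^{-\beta_{j+1}})$, the event $\mathcal G_{2T}$ holds and $\gamma_{j+1}\ge\ell^2$ on $[T/2,2T]$.

Call $s\in\ell\mathbb N\cap[T/2,2T-\ell]$ *critical* if
$$\gamma_{j+1}(X_s)\ge\ell^2\qquad\text{and}\qquad\gamma_j(X_s)\le C_2\ell,$$
where $C_2$ is a large constant. Outside the exceptional event, (G2) shows that every $t\in[T,2T]$ with $\gamma_j(X_t)\le\ell$ lies in $[s+\ell,s+2\ell]$ for some critical $s$.

On $\mathcal G_{2T}$, each critical time is followed by an interval of length $\ell$ on which $\gamma_1\le C\ell$. By (G4), there are then at most $C\log^2T$ critical times. Their expected number is also $O(\log^2T)$, since $\mathbb P_x(\mathcal G_{2T}^c)=O(1/T)$.

At a critical time $s$, the $N+j$ largest coordinates of $X_s$ span a face $F$ of dimension $j$. Delete the other coordinates and renormalize. This gives a relative interior point of $F$ within $Ce^{-\ell^2}$ of $X_s$. Start a solution $X'$ there at time $s$, driven by the same noise. By (F2), $|X-X'|\le e^{-2\ell}$ on $[s,s+2\ell]$, except with conditional probability at most $Ce^{C\ell-2\ell^2}$.

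Let $b=1/(8(j+1))$. If the coupling holds and $\gamma_j(X_t)\le\ell^b-1$, then $N+j$ coordinates of $X'_t$ are at least $e^{-\ell^b}$. These must be the coordinates of $F$. By Section B.1, applied to the system on $F$, this happens for some $t\in[s+\ell,s+2\ell]$ with conditional probability at most $C\ell^{-b}$.

Criticality is determined at time $s$, so we may sum over $s$:
$$\mathbb P_x\big(\gamma_j(X_t)\le\ell^b-1\text{ for some }t\in[T,2T]\big)\le C\ell^{-b}\log^2T+CT^{-\beta_{j+1}}.$$
This proves (B.1) with $\beta_j=b\beta_{j+1}/4$. ∎

## Appendix C. Zero-sum games under weak ellipticity

Here we drop (H1). Part (a) below applies the anti-equilibria of [7] to empirical measures. By the ergodic theorem, it contains the description of invariant measures in [7]. Part (b) is an almost sure form of their small-noise statement for games with a unique equilibrium, obtained by the usual regret argument.

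**Proposition C.1.** *Consider (3.1) for a two-player zero-sum game. Assume that $R$ is Lipschitz and that $R_i(x)=0$ only if $x_i=1$.*

*(a) Almost surely, if $\mu_t$ converges, then its limit is the Dirac mass at a corner.*

*(b) If the equilibrium is unique and $\max_{i,x}|R_i(x)|$ is small enough, then from any interior point all strategies outside its support die out exponentially fast, almost surely.*

*Proof.* We may assume $X_0\in\mathcal D$. Write $u(x,y)$ for the first player's payoff. By (3.2), almost surely, whenever $\mu_{t_n}\to\mu$ with $t_n\to\infty$,
$$\int\lambda_i\,d\mu=\lim_nt_n^{-1}\log X_i(t_n)\le0\qquad\text{for all }i. \tag{C.1}$$

(a) Suppose $\mu_t\to\mu$, and let $F$ be the smallest face carrying $\mu$. A strategy of $F$ does not die out, so equality holds for it in (C.1).

Let $(x^*,y^*)$ be an equilibrium of the game $-u$ restricted to $F$, and let $\pi_i$ be the weight it gives to the strategy $i$ of either player. On $F$,
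$$\sum_i\pi_if_i(x,y)=u(x^*,y)-u(x,y^*)\le0.$$
It follows that $\sum_i\pi_i\int|R_i|^2d\mu\le0$. Each player has a strategy with $\pi_i>0$, and that strategy therefore has probability one, $\mu$-almost everywhere.

(b) Let $\mu$ be any limit point of $\mu_t$. Let $(\bar x,\bar y)$ be its mean, and put $\bar u=\int u\,d\mu$ and $\varepsilon=\frac12\max_{i,x}|R_i(x)|^2$. By (C.1),
$$u(i,\bar y)\le\bar u+\varepsilon,\qquad u(\bar x,j)\ge\bar u-\varepsilon\qquad\text{for all }i,j.$$
By compactness, for small $\varepsilon$ the triple $(\bar x,\bar y,\bar u)$ is close to the equilibrium and its value.

Every matrix game has an equilibrium at which all unused strategies are strictly suboptimal [11], and here it is the unique one. So $\int\lambda_k\,d\mu\le\int f_k\,d\mu\le-c$ for every unused $k$, uniformly in $\mu$. By (C.1), $\limsup_tt^{-1}\log X_k(t)\le-c$. ∎
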